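# All-or-Nothing Thresholds in the Rate-Distortion-Perception Tradeoff of Unknown Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** By a formula of Matsumoto, a deterministic code for an ergodic source needs the full entropy rate $H$ to keep the variational distance between source and reconstruction away from one. Randomized codes attain a smaller rate $R^*(D)$ when the source distribution is known. We determine the optimal rate when it is not known, for stationary ergodic sources on a finite alphabet, squared Euclidean distortions (including the Hamming distance) and unlimited common randomness. Away from explicit thresholds, the rate is either $R^*(D)$ or $H$. If a code of length $n$ learns from $2^{n\tau}$ sample blocks and must serve all ergodic sources near a given one, the threshold is $\tau=R^*(D)$. It becomes $\tau=H$ if perception is measured for the training set actually drawn. Without training data, if the unknown part of the distribution has memory $k$, the threshold is $k=(\log n)/H$. For a finite mixture whose components are all above this memory threshold, Matsumoto's formula is exact even for randomized codes.

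**Keywords:** perception-distortion tradeoff, rate-distortion theory, universal coding, sample complexity

**Classification:** Fundamental theories for communications

## 1 Introduction

A compression method for natural signals has to be designed without exact knowledge of their probability distribution. In the classical rate-distortion theory this ignorance is asymptotically free, because universal codes attain the optimal tradeoff for every stationary ergodic source [1]. One may expect the same when the reconstruction must also look natural.

Blau and Michaeli [2] measured naturalness by a distance between the distributions of the source and the reconstruction. Matsumoto [3] bounded the variational distance between whole blocks by $S$ and found the optimal rate of deterministic codes for a general source $\mathbf X$:
$$R(D,S)=\max\bigl\{R^{\rm Sh}(D),\ \inf\{R\mid F_{\mathbf X}(R)\le S\}\bigr\}.\tag{1}$$
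Here $R^{\rm Sh}$ is the ordinary rate-distortion function and $F_{\mathbf X}(R)=\limsup_n\Pr[-\frac1n\log P_{X^n}(X^n)\ge R]$. For an ergodic source and $S<1$, Eq. (1) equals the entropy rate $H$, so allowing distortion saves nothing.

Randomization changes this conclusion. For memoryless sources, common randomness attains the much smaller Blau–Michaeli function [4, 5], even if the block distribution must be preserved exactly [6, 7]. The effect of limiting the common randomness is also known [8, 9]. To our knowledge, however, the coding theorems for whole-block perception all assume a known source distribution; see the surveys [10, 11].

This paper determines how much knowledge of the source is needed to improve on Eq. (1). We consider finite alphabets, squared Euclidean distortions and $D>0$, and we write $R^*(D)$ for the optimal rate of a known stationary ergodic source.

* Suppose that a code must keep $S<1$ for all ergodic sources near a given one. With exponentially fewer than $2^{nR^*(D)}$ training blocks, it needs the rate $H$. With exponentially more, one code attains $R^*(D)$. If perception is measured for the training set actually drawn, the critical size is $2^{nH}$ (Theorem 3).
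* Suppose that the components of a finite mixture are known up to bounded factors of memory $k$. Then the optimal rate has the form of Eq. (1), where each component costs $R^*(D)$ for $k$ below $(\log n)/H$ and costs $H$ above it (Theorem 7).
* Below the same memory threshold, one variable-length code attains $R^*(D)$ and exactly preserves every Markov distribution of order $k$. Above it, for Markov sources with positive transition probabilities, no such code beats lossless coding (Theorem 8).

The thresholds themselves, weaker perception criteria and computational efficiency are not treated.

The closest earlier work on unknown sources is the universal simulation of Merhav and Weinberger [12, 13] and of Martín et al. [14]. They do not constrain the distortion between input and output, and we take from them the idea of staying inside a type class. The scale $(\log n)/H$ is familiar from Ornstein and Weiss [15, 16]. We also adapt the positivity argument for Sinkhorn divergences [17], authentication by random functions [18], the Kleitman–Winston method [19], and the use of a hidden random support as in sample amplification [20]. Logarithms are to base 2, and $h$ is the binary entropy function.

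## 2 Preliminaries

We follow the notation of Han [21]. Let $\mathcal X$ be an alphabet of $q\ge2$ symbols. A general source is a sequence $\mathbf X=\{X^n\}$ of random variables on $\mathcal X^n$. We write
$$\operatorname{p-limsup}_n Z_n=\inf\{a\mid \Pr[Z_n>a]\to0\},\qquad \sigma(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|,$$
and $x_i^j=(x_i,\dots,x_j)$. The distortion is
$$\delta_n(x,y)=\sum_{i=1}^n\|\varphi(x_i)-\varphi(y_i)\|^2$$
for a map $\varphi$ from $\mathcal X$ to a Euclidean space. The Hamming distance and the squared error have this form. Put $\Delta=\max\delta_1$. For $D>0$ put $B(x)=\{y\mid\delta_n(x,y)\le nD\}$.

A code of length $n$ consists of an arbitrary random variable $U$ independent of the source, an encoder $f_n(\cdot,U):\mathcal X^n\to\{1,\dots,M_n\}$, and a decoder $g_n(\cdot,U)$ with values in $\mathcal X^n$. Private randomness is included in $U$. The output is denoted by $Y^n$. As in [3], the requirements are
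$$\limsup_n \tfrac1n\log M_n\le R,\tag{2}$$
$$\operatorname{p-limsup}_n\tfrac1n\delta_n(X^n,Y^n)\le D,\tag{3}$$
$$\limsup_n\sigma(P_{Y^n},P_{X^n})\le S.\tag{4}$$

From now on, "ergodic" means stationary and ergodic. Let $\mathbf X$ be ergodic, with word probabilities $P$ and entropy rate $H$. Define
$$R^*(D)=\lim_m\tfrac1m\min\{I(X^m;Y^m)\mid P_{Y^m}=P_{X^m},\ \mathbb E\delta_m\le mD\},$$
$$\Phi_m(\beta)=\tfrac1m\min\{I(X^m;Y^m)+\beta\,\mathbb E\delta_m\mid P_{Y^m}=P_{X^m}\},\qquad\beta\ge0.$$
For a memoryless source, $R^*$ is the Blau–Michaeli function at perfect perception.

The quantity $2H(X^m)-m\Phi_m(\beta)=\max\{H(X^m,Y^m)-\beta\,\mathbb E\delta_m\}$ is subadditive in $m$, so $\Phi=\lim\Phi_m$ exists. All $\Phi_m$ are concave and $\Delta$-Lipschitz, and $0\le\Phi\le H$. Lagrange duality for each $m$ now shows that the limit $R^*(D)$ exists and
$$R^*(D)=\max_{\beta\ge0}\{\Phi(\beta)-\beta D\},\tag{5}$$
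with a maximizer at most $(\log q)/D$. Thus $R^*\le H$, and $R^*$ is continuous for $D>0$.

The distance $\bar d(\mathbf X,\mathbf X')$ is the least value of $\Pr[X_1\ne X_1']$ over stationary couplings. Under $\bar d$ the ergodic sources form a complete metric space on which $H$ is continuous [22, Section I.9]. Passing $X^m$ and $Y^m$ independently through the channel $P_{X'^m|X^m}$ of an optimal coupling shows that $\Phi(\beta)$ changes by at most $2\beta\Delta\bar d$. Hence $R^*(D)$ is also $\bar d$-continuous.

The typical set $G_n$ consists of those $x\in\mathcal X^n$ with the following two properties:

* $|\frac1n\log P(x)+H|\le\epsilon_n$.
* For every $i\le n$ and every word $a$ of length at most $1/\epsilon_n$, the number of occurrences of $a$ in $x_1^i$ is within $n\epsilon_n$ of $iP(a)$.

We let $\epsilon_n\to0$ so slowly that $P(G_n)\to1$, which is possible by the ergodic and Shannon–McMillan theorems. In particular, for $R<H$, sets of at most $2^{nR}$ sequences have uniformly vanishing probability.

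Call $A\subset G_n$ *$R$-sparse* if $P(A\cap B(x))\le2^{-nR}$ for all $x\in A$.

**Lemma 1.** Let $\mathbf X$ be ergodic and $D>0$.

(a) If $R<R^*(D)$, then $P(\bigcup_{y\in\Lambda}B(y))\to0$ uniformly over $\Lambda\subset G_n$ with $|\Lambda|\le2^{nR}$.

(b) If $R>R^*(D)$, there is $c>0$ such that, for large $n$, every $R$-sparse set has probability at most $2^{-cn}$.

**Proof:** Fix $\beta_1,\beta_2\ge0$ and $\theta\in[0,1]$. Give position $i$ the weight $b_i=\beta_1$ if $i\le\theta n$, and $b_i=\beta_2$ otherwise. Put
$$K(x,y)=2^{-\sum_ib_i\delta_1(x_i,y_i)},\qquad F=\theta\Phi(\beta_1)+(1-\theta)\Phi(\beta_2).$$
We first show that, uniformly in $y\in G_n$ and $A\subset G_n$,
$$\sum_{x\in G_n}P(x)K(x,y)\le2^{-nF+o(n)},\tag{6}$$
$$\sum_{x,x'\in A}P(x)P(x')K(x,x')\ge P(A)^2\,2^{-nF-o(n)}.\tag{7}$$

Fix $m$. For each $\beta$ there is a function $u_\beta$ on the $m$-words of positive probability such that
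$$\pi(a,b)=P(a)P(b)2^{u_\beta(a)+u_\beta(b)-\beta\delta_m(a,b)}$$
has both marginals $P$. Indeed, this is the stationarity condition for minimizing $\sum\pi(a,b)-2\ln2\sum P(a)u_\beta(a)$, which is coercive because of the terms $a=b$. Every coupling $\pi'$ with these marginals satisfies $I+\beta\,\mathbb E\delta_m={\rm KL}(\pi'\|\pi)+2\,\mathbb Eu_\beta$. Hence $2\,\mathbb Eu_\beta=m\Phi_m(\beta)$.

For $s=0,\dots,m-1$, take the intervals of length $m$ that start at positions congruent to $s$ modulo $m$ and lie on one side of $\theta n$. They cover all but at most $4m$ positions. We define three objects from them.

* The distribution $\mu_s$ fills these intervals independently according to $P$, and the other positions uniformly.
* $\Gamma_s(x)$ is the sum of $u_{\beta_1}$ or $u_{\beta_2}$, as appropriate, over the intervals.
* $K_s$ is $K$ with the uncovered positions omitted, so $K\le K_s\le2^{O(1)}K$.

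Whenever $\mu_s(y)>0$ we have
$$\sum_x\mu_s(x)2^{\Gamma_s(x)}K_s(x,y)=2^{-\Gamma_s(y)}.\tag{8}$$
Let $F_m$ be $F$ with $\Phi_m$ in place of $\Phi$. For $x\in G_n$, the averages of $\Gamma_s(x)$ and $\log\mu_s(x)$ over $s$ are $nF_m/2+o(n)$ and $-nH(X^m)/m+o(n)$, respectively.

Multiply Eq. (8) by $2^{\Gamma_s(y)}$, average over $s$, and use the inequality of arithmetic and geometric means. This gives
$$\sum_{x\in G_n}K(x,y)\le2^{nH(X^m)/m-nF_m+o(n)}.$$
Since $P(x)\le2^{-nH+o(n)}$ on $G_n$ and $m$ is arbitrary, Eq. (6) follows.

The matrix $K_s$ is a Gaussian kernel and is therefore positive semidefinite. Put $\psi=\mu_s2^{\Gamma_s}$ and $\nu=P(\cdot\mid A)$. Eq. (8) gives $\langle\psi,K_s\psi\rangle=1$. By the Cauchy–Schwarz and Jensen inequalities,
$$\langle\nu,K_s\nu\rangle\ge\langle\nu,K_s\psi\rangle^2=(\mathbb E_\nu2^{-\Gamma_s})^2\ge2^{-2\mathbb E_\nu\Gamma_s}.$$
For some $s$ the right side is at least $2^{-nF_m-o(n)}$. This proves Eq. (7).

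For (a), take $\theta=1$ and let $\beta_1$ attain the maximum in Eq. (5). Eq. (6) gives $P(G_n\cap B(y))\le2^{-nR^*(D)+o(n)}$, and the union bound applies.

For (b), choose $D'\in(0,D)$ with $R^*(D')<R$, and a maximizer $\beta_0$ in Eq. (5) for $D'$. Take $\eta\in(0,D-D')$ with $\eta(\beta_0+2\Delta)<R-R^*(D')$. Choose $\theta$ and points of differentiability $\beta_1,\beta_2>0$ of $\Phi$ within $\eta$ of $\beta_0$ so that
$$d=\theta\Phi'(\beta_1)+(1-\theta)\Phi'(\beta_2)\quad\text{satisfies}\quad d\le D',\quad\beta_0d=\beta_0D'.$$
If $\beta_0>0$, take $\beta_1<\beta_0<\beta_2$; then $\Phi'(\beta_1)\ge D'\ge\Phi'(\beta_2)$, and we can make $d=D'$. If $\beta_0=0$, any choice works. In both cases $F\le R^*(D')+\beta_0D'+\eta\Delta$.

Adding $t$ to both weights multiplies $K$ by $2^{-t\delta_n}$ and changes $F$ into $F+td+o(t)$. Apply Eq. (6) with a small $t$ of either sign. By the Chernoff bound, the pairs with $|\delta_n-nd|>n\eta$ contribute at most $P(A)2^{-n(F+c')}$ to the left side of Eq. (7), for some $c'>0$.

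Every other pair has $x'\in B(x)$ and $K(x,x')\le2^{-n(\beta_0D'-\eta(\beta_0+\Delta))}$. For an $R$-sparse set $A$ we obtain
$$P(A)2^{-nF-o(n)}\le2^{-n(F+c')}+2^{-n(R+\beta_0D'-\eta(\beta_0+\Delta))}.$$
Both terms on the right decay with an exponent larger than $F$, which proves (b). ∎

Given $U$, the possible outputs of a decoder form a list that is independent of $X^n$. Applying Lemma 1(a) with slightly larger $R$ and $D$, we get
$$\text{Eqs. (2), (3) and }R<R^*(D)\quad\Longrightarrow\quad\Pr[Y^n\in G_n]\to0.\tag{9}$$
Thus $R\ge R^*(D)$ is necessary for every $S<1$, even when the source is known.

## 3 Coding with training data

A *learning code* is a code whose encoder and decoder also see $Z=(Z_1,\dots,Z_{N_n})$, where the $Z_i$ are independent copies of $X^n$, independent of $(X^n,U)$. In Eq. (4) the output distribution is averaged over $Z$. For a code that is trained once and then used repeatedly, the relevant requirement is the stronger one
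$$\limsup_n\mathbb E\,\sigma(P_{Y^n|Z},P_{X^n})\le S.\tag{10}$$

**Definition 2.** A triple $(R,D,S)$ is *$\tau$-achievable* at an ergodic source $\mathbf X$ if one sequence of learning codes with $\limsup_n\frac1n\log(N_n+1)\le\tau$ satisfies Eqs. (2)–(4) for every ergodic source in some $\bar d$-neighborhood of $\mathbf X$. Let $R^{\rm av}_\tau(D,S)$ be the infimum of such $R$. Define $R^{\rm co}_\tau(D,S)$ in the same way, with Eq. (10) in place of Eq. (4).

The codes may depend on $\mathbf X$, and no uniformity over the neighborhood is required.

**Theorem 3.** For every ergodic $\mathbf X$, $D>0$, $0\le S<1$ and $\tau\ge0$,
$$R^{\rm av}_\tau(D,S)=\begin{cases}H&\text{if }\tau<R^*(D),\\R^*(D)&\text{if }\tau>R^*(D),\end{cases}\qquad R^{\rm co}_\tau(D,S)=\begin{cases}H&\text{if }\tau<H,\\R^*(D)&\text{if }\tau>H.\end{cases}$$
Moreover, for any sequence of codes without training data that satisfies Eq. (2), we have $\limsup_n\sigma(P_{Y^n},P_{X^n})=1$ on a dense $G_\delta$ subset of the ergodic sources with $H>R$.

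**Proof:** *Converse part.* The bound $R\ge R^*(D)$ follows from Eq. (9) by including $Z$ in $U$. For the bound $R\ge H$, fix learning codes with exponents $R$ and $\tau$, and fix $D_1>D$. We define a quantity $e_n$ and an open set $\Omega$ of ergodic sources in each of two cases.

* In the averaged case, $e_n=\sigma(P_{Y^n},P_{X^n})+\Pr[\delta_n>nD_1]$ and $\Omega=\{H>R,\ R^*(D_1)>\tau\}$.
* In the conditional case, $e_n=\mathbb E\,\sigma(P_{Y^n|Z},P_{X^n})$ and $\Omega=\{H>R,\ H>\tau\}$.

We claim that $\limsup e_n\ge1$ on a dense $G_\delta$ subset of $\Omega$. With $D_1$ close to $D$, the claim gives both converses. Its conditional case with $N_n=0$ is the last assertion of the theorem.

Each $e_n$ is a continuous function of the source, so the sets $\bigcup_{n\ge j}\{e_n>1-1/j\}$ are open. By Baire's theorem it suffices to find, for each $\mathbf X\in\Omega$, ergodic sources $\mathbf X^{[n]}\to\mathbf X$ with $e_n(\mathbf X^{[n]})\ge1-o(1)$. We do this by hiding in $\mathbf X$ a checksum that a code can copy but cannot forge.

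Fix a small $\gamma>0$, and put $s=\lfloor\gamma n\rfloor$, $r=\lceil\sqrt n\rceil$ and $\ell=n-2s$. Extend $\mathbf X$ to a two-sided process. Independently of it, place *markers* on $\mathbb Z$ by the stationary renewal process with equiprobable gaps $s$ and $s+1$. The marker process is mixing, so it is jointly ergodic with $\mathbf X$.

The *check field* of a marker $t$ is $\{t+1,\dots,t+r\}$. Its *key* is the word $X_{t-\ell+1}^t$ with every symbol in a check field replaced by a blank $*$. For a function $\chi:(\mathcal X\cup\{*\})^\ell\to\mathcal X^r$, overwrite each check field with the value of $\chi$ at the corresponding key. The result $\mathbf X^\chi$ is ergodic, and $\bar d(\mathbf X,\mathbf X^\chi)\le r/s\to0$.

Let the constant $\kappa$ bound the number of markers in an interval of length $2n$. A *reading* of $y\in\mathcal X^n$ is a possible set of markers in $[1-r,n]$ together with one marker $t\in[\ell,n-r]$ from this set. There are $n^{O(1)}$ readings. Each extracts a key and the content of a check field from $y$, and it *passes* if $\chi$ maps the former to the latter.

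Let $E$ be the set of $y$ that have a passing reading and are within Hamming distance $\kappa r$ of $G_n$. There is always a marker in $[\ell,\ell+s]$. Hence, for large $n$ and every $\chi$, an $n$-block of $\mathbf X^\chi$ lies in $E$ with probability at least $P(G_n)$.

Now draw $\chi$ uniformly at random. Produce the input block from copy $0$ of the pair ($\mathbf X$, markers), and the training blocks from independent copies $1,\dots,N_n$. Let $\mathcal K_i$ be the set of keys of the at most $\kappa$ markers of copy $i$ in $[1-r,n]$. Let $\Lambda_i$ be the set of $y$ having a reading whose key is in $\mathcal K_i$, and put $\Lambda=\bigcup_{i\ge1}\Lambda_i$. These sets do not depend on $\chi$, and
$$|\Lambda_i|\le n^{O(1)}q^{2s+\kappa r},\qquad|\Lambda|\le2^{n(\tau+3\gamma\log q)}\quad\text{for large }n.$$

The output $Y^n$ is determined by $U$, the copies, and the values of $\chi$ on $\bigcup_{i\ge0}\mathcal K_i$. Given these, all other values of $\chi$ are uniform. Therefore
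$$\Pr[Y^n\in E\setminus(\Lambda_0\cup\Lambda)]\le n^{O(1)}q^{-r}\to0.$$

Next, condition on everything except the process $\mathbf X$ of copy $0$. The decoder then has at most $M_n$ outputs, which carry at most $M_nn^{O(1)}$ keys. The event $Y^n\in\Lambda_0$ forces one of at most $\kappa$ fixed segments of length $\ell$ of that process into a fixed set of $M_nn^{O(1)}q^{\kappa r}$ words. This has vanishing probability once $R<(1-2\gamma)H$. We conclude that
$$\Pr[Y^n\in E\setminus\Lambda]\to0.\tag{11}$$

In the averaged case, take $\gamma$ so small that also $\tau+3\gamma\log q<R^*(D_1)$. Replace each $y\in\Lambda$ by a nearest point of $G_n$ in Hamming distance. The resulting list is independent of copy $0$. If $Y^n\in E\cap\Lambda$ and the distortion is at most $nD_1$, then the unmodified block of copy $0$ is within distortion $nD_1+2\kappa r\Delta$ of this list. By Lemma 1(a), at a level slightly above $D_1$, this has vanishing probability. With Eq. (11) we get $\Pr[Y^n\in E]\le\Pr[\delta_n>nD_1]+o(1)$. Testing with $E$ shows that the average of $e_n(\mathbf X^\chi)$ over $\chi$ is at least $1-o(1)$.

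In the conditional case, take $\gamma$ so small that also $\tau+3\gamma\log q<H$. The $\kappa r$-neighborhood of $\Lambda$ has at most $|\Lambda|2^{o(n)}$ points, so the input lies in $\Lambda$ with vanishing probability. Given $\chi$ and the training copies, the set $E\setminus\Lambda$ is fixed and the output has distribution $P_{Y^n|Z}$. Testing with this set and using Eq. (11), we again find that the average of $e_n(\mathbf X^\chi)$ is at least $1-o(1)$.

Choosing a suitable $\chi$ for each $n$ proves the claim and the converse part.

*Direct part.* Any rate above $H$ is achieved without training data by a universal fixed-length lossless code [1]. It remains to achieve any $R$ with $R^*(D)<R<\tau$, assuming $H<\tau$ in the conditional case. These inequalities persist in a neighborhood of $\mathbf X$, and the code below does not depend on the source.

Let $N$ be the largest odd integer not exceeding $2^{nR}$. Use $N$ training blocks and put $Z_0=X^n$. The encoder lists all pairs from $\{0,\dots,N\}$ in increasing order of $\delta_n(Z_i,Z_j)$, breaking ties uniformly at random. It goes through the list and matches a pair whenever both members are still unmatched. This produces a perfect matching $\pi$. The encoder sends $\pi(0)$, and the decoder outputs $Z_{\pi(0)}$.

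By exchangeability, the distribution of $(Z_i,Z_{\pi(i)})$ does not depend on $i$. Since $\pi$ is a permutation,
$$\Pr[Y^n=y]=\frac1{N+1}\,\mathbb E\,\#\{i\mid Z_{\pi(i)}=y\}=P(y).$$
Thus Eq. (4) holds with $S=0$. Similarly $\Pr[\delta_n>nD]=\mathbb E|\mathcal I|/(N+1)$, where $\mathcal I$ is the set of $i$ with $Z_{\pi(i)}\notin B(Z_i)$. By the greedy rule, $Z_j\notin B(Z_i)$ for distinct $i,j\in\mathcal I$.

Fix $R_1\in(R^*(D),R)$. For an index set $\mathcal J$ put
$$A_{\mathcal J}=G_n\setminus\bigcup_{j\in\mathcal J}B(Z_j),\qquad A'_{\mathcal J}=\{x\in A_{\mathcal J}\mid P(A_{\mathcal J}\cap B(x))\le2^{-nR_1}\}.$$
The set $A'_{\mathcal J}$ is $R_1$-sparse, so its probability vanishes uniformly by Lemma 1(b).

Start from $\mathcal J=\emptyset$, and add to $\mathcal J$ any $i\in\mathcal I$ with $Z_i\in A_{\mathcal J}\setminus A'_{\mathcal J}$ for as long as one exists. Each step lowers $P(A_{\mathcal J})$ by more than $2^{-nR_1}$, so we stop with $|\mathcal J|\le2^{nR_1}$. At that point $Z_i\in A'_{\mathcal J}\cup G_n^c$ for all $i\in\mathcal I\setminus\mathcal J$.

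For a fixed $\mathcal J$, the blocks outside $\mathcal J$ are independent of $A'_{\mathcal J}$. Let $\eta>0$. By Hoeffding's inequality, for large $n$, more than $2\eta(N+1)$ of them fall in $A'_{\mathcal J}\cup G_n^c$ with probability at most $e^{-2\eta^2N}$. There are at most $(N+2)^{2^{nR_1}}=e^{o(N)}$ sets $\mathcal J$ to consider. Hence $|\mathcal I|/N\to0$ in probability, which gives Eq. (3).

For the conditional case take $N_n=\lfloor2^{n\tau}\rfloor$. Use $U$ to sample $N$ training blocks without replacement, and run the same code. The distortion analysis is unchanged. Let $\hat P$ be the empirical distribution of all $N_n$ blocks. If the input were a uniformly chosen training block, then given $Z$, and given that its index is not sampled, the $N+1$ points would be exchangeable with marginal $\hat P$. Consequently
$$\sigma(P_{Y^n|Z},P_{X^n})\le2\sigma(\hat P,P_{X^n})+N/N_n.$$
Since $\tau>H$, we have $\mathbb E\,\sigma(\hat P,P_{X^n})\le P(G_n^c)+\frac12\sqrt{|G_n|/N_n}\to0$. Thus Eq. (10) holds with $S=0$. ∎

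## 4 Coding without training data

The checksum of Section 3 has memory comparable to the block length. We now determine how short the memory of the unknown structure must be for $R^*(D)$ to be attainable without training data.

Throughout this section $k=k_n\to\infty$, $k=o(n)$, and $k/\log n\to\alpha\in[0,\infty]$. For an ergodic source with $\alpha H\ne1$, where $\infty\cdot0=0$, put
$$\rho=\begin{cases}R^*(D)&\text{if }\alpha H<1,\\H&\text{if }\alpha H>1.\end{cases}$$
Two sequences are in the same *type class of order $k$* if they have the same first $k$ symbols and the same multiset of $(k+1)$-words. Let $V(x)$ be the set of $k$-words occurring in $x$. In a variable-length code the encoder outputs a binary string, whose length is denoted by $L_n$.

### 4.1 Type classes and a code that preserves them

**Lemma 4.** Let $\mathbf X$ be ergodic.

(a) If $\alpha<\infty$ and $\alpha H<1$, then some $2^{o(n)}$ type classes of order $k$ carry probability $1-o(1)$.

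(b) If $\alpha H>1$, then $\mathbb E|V(X^n)|=n-o(n)$. Moreover, for each $R<H$ there are $\epsilon>0$ and sets $G_n'$ with $P(G'_n)\to1$ such that
$$\Pr\bigl[\,|V(y)\setminus V(X^n)|\le\epsilon n\text{ for some }y\in\Lambda\,\bigr]\to0$$
uniformly over $\Lambda\subset G'_n$ with $|\Lambda|\le2^{nR}$.

**Proof:** (a) Choose $\epsilon>0$ with $\alpha(1+2\epsilon)H<1$. Cut $X^n$ into blocks of length $\ell=\lceil\epsilon k\rceil$, and call a block bad if it is incomplete or not in $G_\ell$. With probability $1-o(1)$, only a fraction $o(1)$ of the blocks are bad. The windows of length $k+1$ that meet no bad block take at most $\ell|G_\ell|^{k/\ell+2}\le n^{1-c}$ values, for some $c>0$.

The type class is determined by the counts of these values, the first $k$ symbols, the locations of the bad blocks, and the $o(n)$ symbols within distance $k$ of a bad block. There are $2^{o(n)}$ possibilities in total.

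(b) Let $T_k=\min\{j\ge1\mid X_{j+1}^{j+k}=X_1^k\}$. The recurrence theorem of [16] states that $\frac1k\log T_k\to H$ almost surely, so $\Pr[T_k\le n]\to0$. By stationarity, $\mathbb E|V(X^n)|\ge(n-k+1)\Pr[T_k>n]=n-o(n)$. The same holds for words of length $k-1$.

Choose $\epsilon<1/4$ with $R+h(2\epsilon)+2\epsilon\log q<H$. Let $G'_n$ consist of those $y$ for which $y_1^{n-1}$ contains at least $(1-\epsilon)n$ distinct $(k-1)$-words. Then $P(G'_n)\to1$.

Given $y\in G'_n$, choose for each of these words $c$ a symbol $a(c)$ with $c\,a(c)\in V(y)$. If $|V(y)\setminus V(x)|\le\epsilon n$, then $x_i=a(x_{i-k+1}^{i-1})$ at no fewer than $(1-2\epsilon)n$ positions. The other positions and their symbols determine $x$. Thus there are at most $2^{n(h(2\epsilon)+2\epsilon\log q)}$ such $x$ for each $y$, and their union over $\Lambda$ has vanishing probability. ∎

**Lemma 5.** Partition $\mathcal X^n$ into cells, each contained in a type class of order $k$. There is a variable-length code, depending only on the partition, $k$, $\delta_n$ and $D$, with the following properties.

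(a) The output always lies in $B(x)$ and in the cell of the input $x$. The channel $W(y|x)$ from input to output is symmetric in $x$ and $y$.

(b) For every ergodic source, $\operatorname{p-limsup}L_n/n\le H$. If some $2^{o(n)}$ cells carry probability $1-o(1)$, then $\operatorname{p-limsup}L_n/n\le R^*(D)$.

**Proof:** Write $x\sim y$ if $x$ and $y$ share a cell and $y\in B(x)$. This relation is symmetric and reflexive. Raise numbers $t(x)$ from zero at a common speed, and stop raising $t(x)$ when
$$\sum_{y\sim x}\min\{t(x),t(y)\}=1.$$
This happens at some $t(x)\le1$, and the sum does not change afterwards. Put $W(y|x)=\min\{t(x),t(y)\}$ for $y\sim x$, and $W(y|x)=0$ otherwise. This channel has the properties in (a).

To implement $W$, let $T(x)$ be the type class of $x$ of order $\min\{k,\lfloor\log\log n\rfloor\}$. It contains the cell of $x$, and there are $2^{o(n)}$ such classes. For each fixed $j$, the order-$j$ Markov approximation of the source is constant on $T(x)$ for large $n$. When $x\in G_n$, its value is $2^{-nH(X_{j+1}|X_1^j)+o(n)}$. Hence $|T(x)|\le2^{nH+o(n)}$ on $G_n$.

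For each class, let $U$ supply an infinite list of independent uniform elements. The encoder scans the list of $T(x)$ and accepts an entry $y$ with probability $W(y|x)/t(x)$. It sends $T(x)$ and the index of the first accepted entry, which the decoder outputs. This entry has distribution $W(\cdot|x)$, and its index has mean $t(x)|T(x)|$. Thus, with probability $1-o(1)$,
$$L_n\le nH+\log t(X^n)+o(n).$$
Since $t\le1$, this gives the first bound in (b).

Let $R^*(D)<R_1<R$ and $A=\{x\in G_n\mid t(x)>2^{-n(H-R)}\}$. Each $x\in A$ has at most $2^{n(H-R)}$ neighbors $y\sim x$ in $A$. For large $n$, the part of $A$ in any one cell is therefore $R_1$-sparse. By Lemma 1(b), $P(A)\le2^{o(n)}2^{-cn}+o(1)\to0$, which gives the second bound. ∎

### 4.2 Fixed-length coding of perturbed sources

Let $\mathbf X$ be a finite mixture, with weights $w_j>0$, of distinct ergodic sources with distributions $P_j$. A subscript $j$ refers to the $j$-th component.

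**Definition 6.** A *perturbation of memory $k$* of $\mathbf X$ is a general source whose $n$-th distribution is $\sum_jw_jQ_j$, where each $Q_j$ is a probability distribution of the form
$$Q_j(x)=P_j(x)\,u(x_1^k)\prod_{i=1}^{n-k}v(x_i^{i+k}),\tag{12}$$
and $Q_j\le\lambda P_j$ for a constant $\lambda$ independent of $n$. The functions $u,v\ge0$ may depend on $j$ and $n$. Let $R_\alpha(D,S)$ be the infimum of $R$ such that one sequence of codes satisfies Eqs. (2)–(4) for every such perturbation.

The designer thus knows the source up to a bounded likelihood ratio over the entire block.

**Theorem 7.** Let $D>0$ and $0\le S\le1$, and assume $\alpha H_j\ne1$ for all $j$. Then
$$R_\alpha(D,S)=\max\Bigl\{\max_jR_j^{\rm Sh}(D),\ \min\Bigl\{R\ge0\Bigm|\sum_{j:\rho_j>R}w_j\le S\Bigr\}\Bigr\}.$$

For a finite mixture, $R^{\rm Sh}=\max_jR_j^{\rm Sh}$, and $F_{\mathbf X}(R)=\sum_{j:H_j>R}w_j$ except at the points $H_j$ [21, Chapters 1 and 5]. When $\alpha H_j>1$ for all $j$, the theorem is therefore exactly Eq. (1), and unlimited common randomness gains nothing over deterministic codes.

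**Proof:** *Converse part.* Suppose that a sequence of codes satisfies Eqs. (2)–(4) for all perturbations, including $\mathbf X$ itself. The ordinary converse for each component gives $R\ge\max_jR_j^{\rm Sh}(D)$. Put $J=\{j\mid\rho_j>R\}$ and $w(J)=\sum_{j\in J}w_j$. We must show $w(J)\le S$. Note that $H_j>0$ for $j\in J$.

Fix a large integer $C$. Independently for each $j$, we construct a random parameter $\Theta_j$ and a random block $\xi_j$. We let $Q_j$ be the conditional distribution of $\xi_j$ given $\Theta_j$. There are three cases.

(i) If $j\notin J$, let $\xi_j\sim P_j$ and let $\Theta_j$ be constant.

(ii) If $j\in J$ and $\alpha H_j<1$, split $\mathcal X^k$ into $C$ groups, each of probability between $1/(2C)$ and $2/C$. This is possible for large $n$ because $H_j>0$. Let $\xi_j\sim P_j$, and let $\Theta_j$ be the group of its first $k$ symbols. Then $Q_j\le2CP_j$. Put $E_j=\{y\in G_{j,n}\mid y_1^k\in\Theta_j\}$.

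(iii) If $j\in J$ and $\alpha H_j>1$, put each $k$-word into a forbidden set $\Theta_j$ independently with probability $p=C/n$. Draw $\xi_j\sim P_j$ independently, and then condition the pair on $V(\xi_j)\cap\Theta_j=\emptyset$. For large $n$ this event has probability at least $(1-p)^n\ge e^{-2C}$, so the distribution of $\xi_j$ is at most $e^{2C}P_j$.

Here $Q_j$ is $P_j$ conditioned on avoiding $\Theta_j$. Its normalizing constant is below $e^{-2C}/C$ with probability at most $1/C$, and otherwise $Q_j\le Ce^{2C}P_j$. Put $E_j=\{y\in G'_{j,n}\mid V(y)\cap\Theta_j=\emptyset\}$, where $G'_{j,n}$ and $\epsilon_j$ come from Lemma 4(b) at a rate between $R$ and $H_j$.

In each case $Q_j$ has the form (12). Draw $\iota$ independently according to the weights $w_j$, and feed $\xi_\iota$ to the code. Given $\Theta=(\Theta_j)$, the input has distribution $\sum_jw_jQ_j$ and the set $E=\bigcup_{j\in J}E_j$ is fixed. The input lies in $E$ with probability at least $w(J)-o(1)$.

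We now bound the probability that the output lies in $E_j$. In case (ii), Eq. (9) gives $\Pr[\iota=j,\,Y^n\in E_j]\to0$. When $\iota\ne j$, the output is independent of $\Theta_j$. Hence $\Pr[Y^n\in E_j]\le2/C+o(1)$.

In case (iii), the list of possible outputs is independent of $\xi_j$. By Lemma 4(b), except with vanishing probability, either $Y^n\notin G'_{j,n}$ or $Y^n$ contains more than $\epsilon_jn$ words outside $V(\xi_j)$. Given $\xi_j$ and $Y^n$, these words are forbidden independently with probability $p$. Hence $\Pr[Y^n\in E_j]\le e^{-\epsilon_jC}+o(1)$.

Testing with $E$ shows that the variational distance, averaged over $\Theta$, is at least $w(J)-O(1/C)-o(1)$. Discarding the values of $\Theta$ that violate the density bounds loses at most another $|J|/C$. For each large $n$ we can therefore choose $\Theta$ with $Q_j\le2Ce^{2C}P_j$ for all $j$ and with distance at least $w(J)-O(1/C)-o(1)$. These choices form a perturbation. Since $C$ is arbitrary, $w(J)\le S$.

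*Direct part.* Let $R$ exceed the right side of the theorem, so that $\sum_{j:\rho_j\ge R}w_j\le S$. The sets $G_{j,n}$ are disjoint for large $n$. The encoder sends the $j$ with $x\in G_{j,n}$, or any $j$ if there is none, and then uses a code for component $j$.

If $\rho_j\ge R$, it uses an ordinary code of rate $R$ that satisfies Eq. (3) for $P_j$. Such a code exists because $R>R_j^{\rm Sh}(D)$ [21, Chapter 5].

If $\rho_j<R$, it uses Lemma 5, with the type classes of order $k$ subdivided according to $\lfloor n\log P_j(x)\rfloor$. This quantity takes $O(n^2)$ values on $G_{j,n}$. By Lemmas 4(a) and 5(b), codewords longer than $nR$ have vanishing $P_j$-probability. We replace them by a fixed codeword, so Eq. (2) holds.

Since $Q_j\le\lambda P_j$, all exceptional events also have vanishing $Q_j$-probability. This gives Eq. (3). For $\rho_j<R$, Eq. (12) shows that $Q_j$ varies by a factor of at most $2^{1/n}$ on each cell. As $W$ is doubly stochastic on each cell, $\sigma(Q_jW,Q_j)\le2^{1/n}-1$. The remaining components have total weight at most $S$, which gives Eq. (4). ∎

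### 4.3 Variable-length coding of Markov sources

The same threshold governs the standard class of universal source coding.

**Theorem 8.** Let $D>0$ and $\alpha<\infty$.

(a) Let $\mathbf X$ be a stationary Markov source of fixed order with positive transition probabilities and $\alpha H\ne1$. Suppose that a sequence of variable-length codes satisfies Eq. (3) for $\mathbf X$. Suppose also that, for some $S<1$ and all large $n$, its input and output distributions are within variational distance $S$ for every ergodic Markov source of order $k_n$. Then $\operatorname{p-limsup}L_n/n\ge\rho$ for $\mathbf X$.

(b) There is one sequence of variable-length codes that always has distortion at most $nD$, exactly preserves the distribution of every time-homogeneous Markov source of order $k_n$, and satisfies $\operatorname{p-limsup}L_n/n\le\rho$ for every ergodic source with $\alpha H\ne1$.

**Proof:** (a) Suppose not. Then for some $R<\rho$, the output for $\mathbf X$ lies with probability $1-o(1)$ in a list of $2^{nR}$ sequences determined by $U$. If $\alpha H<1$, Lemma 1(a) gives $\Pr[Y^n\in G_n]\to0$ as in Eq. (9). This is a contradiction, because $\mathbf X$ itself has order at most $k$ for large $n$.

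Let $\alpha H>1$. Let $\mathbf X$ have order $m$ and transition probabilities at least $\gamma>0$, and write $P^k$ for the distribution of $X_1^k$. Call a $k$-word *aperiodic* if it has no period at most $k/2$. The other words have total probability at most $k(1-\gamma)^{k/2}\to0$.

*Freeze* each aperiodic word $c$ independently with probability $p=C/n$, and give it an independent forced symbol $a(c)\sim P(\cdot|c)$. Consider the chain of order $k$ that emits $a(c)$ after a frozen word $c$ and otherwise follows $\mathbf X$. Let $\pi$ be an ergodic stationary distribution of this chain on $\mathcal X^k$.

We first show that $\sigma(\pi,P^k)\to0$ in probability. Fix an integer $j>2\alpha\log q$. With probability at least $1-q^{2k}((k+1)p)^j\to1$, no word of length $2k$ contains $j$ distinct frozen words. An aperiodic word starts at most twice among $k$ consecutive positions. On this event, at most $2j$ of any $k$ consecutive transitions are forced, and therefore $\pi\le\gamma^{-2j-m}P^k$.

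The expected $P^k$-probability of the frozen words is at most $p$, and $kp\to0$. So the stationary chain can be coupled with the unfrozen chain from the same initial word so that they agree for $2k$ steps, except with vanishing probability. The last $k$ symbols have distribution $\pi$ in the first chain. In the second chain their distribution is within $o(1)$ of $P^k$, by mixing. This proves the assertion.

It thus suffices to feed the code with a block $\xi$ of the frozen chain started from $P^k$. If we draw $a(c)$ at the first visit to $c$, then $\xi$ evolves like $X^n$ until a frozen word is revisited. Hence the distribution of $\xi$, averaged over the freezing, is within $p\,\mathbb E[n-|V(X^n)|]=o(1)$ of $P_{X^n}$, by Lemma 4(b).

Take $\epsilon$ and $G'_n$ from Lemma 4(b). Let $E$ consist of those $y\in G'_n$ that have at most $\epsilon n/2$ windows that are not aperiodic and that obey all forced symbols. Then $\Pr[\xi\in E]\to1$.

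By Lemma 4(b), except with vanishing probability, an output in $E$ contains at least $\epsilon n/2-1$ distinct aperiodic words that lie outside $V(\xi)$ and are followed by a symbol. Given $\xi$ and $U$, the freezing of words outside $V(\xi)$ keeps its prior distribution. Each of these words therefore causes a violation independently with probability at least $p\gamma$. Thus
$$\Pr[Y^n\in E]\le e^{-C\gamma\epsilon/2}+o(1).$$
For large $C$ and $n$, some frozen chain has variational distance greater than $S$, a contradiction.

(b) Apply Lemma 5 with the type classes of order $k$ as cells, and use Lemma 4(a) for the rate. A time-homogeneous Markov distribution of order $k$ is constant on each cell, so the doubly stochastic channel $W$ preserves it. ∎

## 5 Example with a mixed information source

We evaluate Theorem 7 for the source considered in [3]. It is the equal mixture of two binary memoryless sources with $P_1(0)=1/2$ and $P_2(0)=1/4$, under the Hamming distortion. Let $0<D\le1/2$. We have $H_1=1$, $H_2=h(1/4)$ and $R_1^*(D)=R_1^{\rm Sh}(D)=1-h(D)$.

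Put $g(t)=1-h(1/2-t)$. By [7, Theorem 7], $R_2^*(D)=0$ for $D\ge3/8$, and for $D\le3/8$,
$$R_2^*(D)-(1-h(D))=(1-D)\,g\Bigl(\frac1{4(1-D)}\Bigr)-2g(1/4).$$
Since $g$ is convex and $g(0)=0$, the right side increases with $D$. It is negative at $D=3/8$. Hence $R_2^{\rm Sh}(D)\le R_2^*(D)\le1-h(D)$, and $R_\alpha(D,S)$ takes the following values.

| | $0\le S<1/2$ | $1/2\le S<1$ |
|---|---|---|
| $\alpha<1$ | $1-h(D)$ | $1-h(D)$ |
| $1<\alpha<1/h(1/4)$ | $1$ | $1-h(D)$ |
| $\alpha>1/h(1/4)$ | $1$ | $\max\{h(1/4),\,1-h(D)\}$ |

The last row is the value of Eq. (1). (The ranges of $S$ printed in the example of [3] differ from these; the ranges here are those that follow from its theorem.) Since $1/h(1/4)<1.24$, an unknown factor of memory $1.24\log n$ already removes the whole benefit of randomization.

For the first component alone and $D=0.11$, we have $R_1^*(D)\approx1/2$. By Theorem 3, no rate below one bit per symbol is achievable with $S<1$ until the training set has about $2^{n/2}$ blocks. Under Eq. (10), about $2^n$ blocks are needed.
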